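# Chebotarëv's nonvanishing minors for Laplacian eigenvectors of dense random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a graph on $n$ vertices whose edges appear independently with probabilities in $[\alpha,1-\alpha]$, for a fixed $\alpha>0$. We prove that with probability $1-o(1)$ no minor of its Laplacian eigenvector matrix vanishes. Hence the graph Fourier transform of almost every graph satisfies the uncertainty principle $\|f\|_0+\|\hat f\|_0\ge n+1$. Emmrich derived this conclusion from a hypothesis on the Galois group of the Laplacian characteristic polynomial. We show that the hypothesis holds with probability $1-o(1)$, without assuming any Riemann hypothesis. Applications to sparse recovery and to the walk matrix follow.

## 1 Introduction

The model for results on nonvanishing minors is the following theorem of Chebotarëv, see [21].

**Theorem 1.** *For a prime $p$, every square submatrix of $(e^{2\pi ijk/p})_{0\le j,k<p}$ is invertible.*

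Equivalently, $\|f\|_0+\|\hat f\|_0\ge p+1$ for every nonzero function on $\mathbb Z/p\mathbb Z$, where $\|\cdot\|_0$ is the size of the support [22].

On a graph with $n$ vertices, the Fourier matrix is replaced by an orthogonal matrix $\mathbf U$ whose columns $u_1,\dots,u_n$ are eigenvectors of the Laplacian $\mathbf L$, with $u_1$ constant, and $\hat f=\mathbf U^*f$. Write $\det(x-\mathbf L)=x\,\xi(x)$. Emmrich [10] proved that a matrix has no vanishing eigenvector minors if the Galois group of its characteristic polynomial contains the alternating group. For Laplacians he reached the same conclusion under the hypothesis $\operatorname{Gal}(\xi)\ge A_{n-1}$. He singled out this case as the most interesting for applications, and noted that the known results on random matrices do not cover it. We settle it for dense random graphs.

Fix $0<\alpha\le1/2$. A graph on $[n]$ is *$\alpha$-random* if its edges appear independently, each with its own probability in $[\alpha,1-\alpha]$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in the edge probabilities.

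**Theorem 2.** *For an $\alpha$-random graph, with high probability $\xi$ is irreducible over $\mathbb Q$, $\operatorname{Gal}(\xi)\ge A_{n-1}$, and all minors of $\mathbf U$ are nonzero. In that case*
$$\|f\|_0+\|\hat f\|_0\ge n+1\qquad\text{for all } 0\ne f\in\mathbb C^n .$$

Sampling at vertices can be replaced by arbitrary rational measurements, even ones that depend on the graph. Let $\mathbf U_S$ consist of the columns of $\mathbf U$ indexed by $S$, and let $\mathbf 1$ be the all-ones vector.

**Theorem 3.** *For an $\alpha$-random graph, with high probability the following holds for all $k$, all $\mathbf B\in\mathbb Q^{k\times n}$ of rank $k$ and all $S\in\binom{[n]}k$. The matrix $\mathbf B\mathbf U_S$ is singular if and only if either $1\in S$ and $\mathbf B\mathbf 1=0$, or $1\notin S$ and $\mathbf 1$ lies in the row space of $\mathbf B$.*

The probabilistic statements in [10] assume the extended Riemann hypothesis. They give all minors for matrices with independent entries, through Eberhard [8], and the $1\times1$ minors for adjacency matrices, through Ferber, Jain, Sah and Sawhney [12]. The tridiagonal case [2] is conditional as well. Eberhard also has an unconditional theorem, for independent entries that are uniform modulo a product of four primes. For random symmetric sign matrices with zero diagonal, Xiang [24] unconditionally excluded rational factors of degree up to $n^\eta$, for $\eta<1/27$.

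Less was known for Laplacians. Christoffersen, Luh, Nguyen and Wang [5] showed that dense Erdős–Rényi graphs typically have simple Laplacian spectrum, and that each eigenvector has at most one zero entry. Chowdhury and Thomas [4] state the typical irreducibility of $\xi$ as an open question, which Theorem 2 answers.

We follow the strategy of Bary-Soroker and Kozma [3], used for matrices in [8], of comparing factorizations modulo a few fixed primes. The difficulty is that $\mathbf L$ is far from uniform modulo these primes, while factors of degree comparable to $n$ must be controlled. The main new step is an entropy argument based on the polynomial Freiman–Ruzsa theorem [13, 14]. It shows that switching a bounded number of edges randomizes the characteristic polynomial enough for character sums to apply.

**Outline.** Section 2 collects notation and cited results. Section 3 deduces Theorems 2 and 3 from two statements on the factors of $\xi$, which are proved in Sections 4 to 6. Section 7 contains applications and an example.

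## 2 Background

Throughout, $G$ is $\alpha$-random with adjacency matrix $(A_{ij})$, $\beta=1-\alpha$, and $n$ is large. We have $f^T\mathbf Lf'=\sum_{i<j}A_{ij}(f_i-f_j)(f'_i-f'_j)$. For a nontrivial character $\psi$ of $\mathbb Z/m\mathbb Z$,
$$|\mathbb E\,\psi(A_{ij})|\le e^{-\alpha/m^2}.\tag{1}$$
We also use *Odlyzko's bound* [18]. If $\epsilon_l\in\mathbb F_p$ are independent with all atoms at most $b$, and the vectors $w_l$ span a space of dimension $d$, then $\sum\epsilon_lw_l$ has all atoms at most $b^d$.

**Reduction modulo $p$.** For an odd prime $p$, let $V_p$ be the image of $\mathbf 1^\perp$ in $\mathbb F_p^n/\langle\mathbf 1\rangle$. The standard bilinear form $\langle\cdot,\cdot\rangle$ on $\mathbf 1^\perp$ induces a nondegenerate form on $V_p$, and $\mathbf L$ induces a self-adjoint operator. Let $\chi_p$ be its characteristic polynomial and $N_p=\dim V_p$. If $p\nmid n$, then $N_p=n-1$ and $\xi\equiv\chi_p$. If $p\mid n$, then $N_p=n-2$ and $\xi\equiv x\chi_p$.

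For vertices $a\ne b$ put $v=e_a-e_b$, so that $\langle v,v\rangle=2$. Let $\mathbf L^v$ be the *compression* of $\mathbf L$ to $v^\perp\subset V_p$, that is, $\mathbf L$ followed by orthogonal projection. Let $Q_p$ be its characteristic polynomial and $R_p=\mathbb F_p[x]/(Q_p)$. Over $\overline{\mathbb F}_p$,
$$\chi_p(\lambda)=Q_p(\lambda)=0\iff \mathbf L\text{ has a }\lambda\text{-eigenvector in }v^\perp.\tag{2}$$
Indeed, if $\mathbf L\phi=\lambda\phi$ and $\mathbf L^vw=\lambda w$, then $(\mathbf L-\lambda)w=cv$ with $c\langle v,\phi\rangle=0$. So $\phi$ or $w$ is as required, and the converse is clear. An eigenspace of $\mathbf L$ or $\mathbf L^v$ of dimension at least two always contains such a vector. Hence both operators are cyclic if $\gcd(\chi_p,Q_p)=1$.

**Polynomials and permutations.** The letter $P$ denotes a monic irreducible polynomial over $\mathbb F_p$, and $|D|=p^{\deg D}$. There are at most $p^k/k$ such $P$ of degree $k$. Weil's theorem gives $\sum_{\deg P=k}\vartheta(P)=O(np^{k/2})$ for every nonprincipal Dirichlet character $\vartheta$ to a modulus of degree at most $n$, see [20].

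The *type* of a squarefree polynomial is the partition formed by the degrees of its irreducible factors. If a partition $\tau$ of $N$ has $t_j$ parts equal to $j$, put $\rho(\tau)=\prod_j(j^{t_j}t_j!)^{-1}$. This is the probability that a uniform element of $S_N$ has cycle type $\tau$. On tuples of partitions, $\rho$ denotes the product measure. We need two facts about a uniform element of $S_N$.

- It has an invariant set of size $k\le N/2$ with probability $O(k^{-0.086})$, by Eberhard, Ford and Green [9].
- It lies in a transitive subgroup not containing $A_N$ with probability $o(1)$, by Łuczak and Pyber [15].

**Entropy.** We write $\mathbb H$ for entropy, $\mathbb I$ for mutual information and $D_{\rm KL}$ for relative entropy. By data processing, every event $\mathcal A$ satisfies
$$\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}\le D_{\rm KL}(\mathbb P\,\|\,\mathbb P')+1.\tag{3}$$
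The next lemma combines two results of Gowers, Green, Manners and Tao.

**Lemma 4.** *Let $X,X'$ be random elements of a finite abelian group of exponent dividing $m$. Put $Z=X+X'$ and $\Delta=3\mathbb I(X;X')+2\mathbb H(Z)-\mathbb H(X)-\mathbb H(X')$. There is a subgroup $H$, depending only on the value of $Z$, with*
$$\mathbb H(X\bmod H\mid Z)=O_m(\Delta),\qquad \mathbb E\log|H|\le\mathbb H(X)+O_m(\Delta).$$

*Proof.* The Ruzsa distance is $d[X;X']=\mathbb H(X-X')-\frac12\mathbb H(X)-\frac12\mathbb H(X')$, computed for independent copies. The entropic Balog–Szemerédi–Gowers lemma [13, Lemma A.2] states that the average of $d[(X|Z=z);(X'|Z=z)]$ is at most $\Delta$. By [14, Theorem 1.3], for any $X,X'$ there is a subgroup $H$ whose uniform distribution $U_H$ satisfies $d[X;U_H]=O(m^3d[X;X'])$. Finally,
$$d[X;U_H]=\mathbb H(X\bmod H)+\tfrac12(\log|H|-\mathbb H(X))$$
and $\mathbb H(X)\le\mathbb H(X\bmod H)+\log|H|$. So both $\mathbb H(X\bmod H)$ and $\log|H|-\mathbb H(X)$ are at most $2d[X;U_H]$. Apply this conditionally on $Z=z$ and average. ∎

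## 3 From Galois groups to minors

Our main results rest on the following two statements, proved in Sections 6 and 4 respectively.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every finite set $\mathcal P$ of odd primes and every $\gamma>0$, there is $\theta=\theta(\alpha,\mathcal P,\gamma)>0$ such that the following holds for large $n$. Let $\mathcal T$ be a set of $\mathcal P$-tuples of partitions of $n-1$ with $\rho(\mathcal T)\le\theta$. Then, with probability at least $1-\gamma-C\sum_{p\in\mathcal P}1/p$, the reductions of $\xi$ modulo the primes in $\mathcal P$ are squarefree and their tuple of types is not in $\mathcal T$.*

**Lemma 6.** *For fixed $K$, with high probability $\xi$ has no rational factor of degree between $1$ and $K$.*

*Proof of Theorems 2 and 3.* Given $\gamma>0$, choose twelve odd primes with $C\sum1/p\le\gamma$, and take $\theta$ from Theorem 5. Put a tuple of partitions in $\mathcal T$ if, for some $K<k\le(n-1)/2$, each of its twelve members has parts summing to $k$. Put it in $\mathcal T$ also if its first member is the cycle type of an element of a transitive group not containing $A_{n-1}$. For a large fixed $K$,
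$$\rho(\mathcal T)\le O\Big(\sum_{k>K}k^{-1.03}\Big)+o(1)\le\theta .$$
With probability at least $1-2\gamma-o(1)$, the conclusions of Theorem 5 and Lemma 6 both hold, and then $\xi$ is irreducible. By Dedekind's theorem, each of the twelve types is the cycle type of an element of $\operatorname{Gal}(\xi)$. Hence $\operatorname{Gal}(\xi)\ge A_{n-1}$. Since $\gamma$ was arbitrary, this holds with high probability.

The passage to minors is Emmrich's conjugation argument [10], applied to a general $\mathbf B$. Rescale the columns of $\mathbf U$ so that $u_1=\mathbf 1$ and the Galois group permutes $u_2,\dots,u_n$. The group then permutes the numbers $\det(\mathbf B\mathbf U_S)$ up to sign. It is transitive on the $k$-sets containing $1$, and on those not containing $1$. So within each of these two families, either all determinants vanish or none does.

Since $\mathbf B\mathbf U$ has rank $k$, all determinants in the first family vanish exactly when the column $\mathbf B\mathbf 1$ is zero. All those in the second family vanish exactly when some nonzero vector in the row space of $\mathbf B$ is orthogonal to $u_2,\dots,u_n$, that is, when the row space contains $\mathbf 1$. This proves Theorem 3. Neither exception occurs if the rows of $\mathbf B$ are standard basis vectors, so all minors of $\mathbf U$ are nonzero.

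Finally, suppose $f\ne0$ and $\|f\|_0+\|\hat f\|_0\le n$, and let $S$ be the support of $\hat f$. Any $|S|$ zeros of $f=\mathbf U_S\hat f_S$ would give a vanishing minor. ∎

## 4 Laplacian matrices modulo primes

We first count invariant subspaces of small dimension, adapting Wood's moment method [23]. For a $k\times k$ matrix $X$ over $\mathbb F_p$, let $\sigma(X)$ be the dimension of the space of symmetric forms for which $X$ is self-adjoint. This is additive over primary components. It equals $k$ if $X$ is cyclic, and it equals $3\deg P$ for the module $(\mathbb F_p[x]/(P))^2$.

**Lemma 7.** *Fix $r$. Let $\mathcal P$ be a set of $r$ odd primes with product $m\le n^{0.01}$, and let $X_p\in\mathbb F_p^{k_p\times k_p}$ with $k_p\le n^{0.01}$. The expected number of tuples of injective linear maps $\Phi_p:\mathbb F_p^{k_p}\to V_p$ with $\mathbf L\Phi_p=\Phi_pX_p$ is, uniformly,*
$$(1+o(1))\prod_{p\in\mathcal P}p^{\sigma(X_p)-k_p}.$$
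*The same holds with $(v^\perp,\mathbf L^v)$ in place of $(V_p,\mathbf L)$. If we keep $\mathbf L$ and require the images to lie in $v^\perp$, the result is multiplied by $\prod p^{-k_p}$.*

*Proof. Step 1: uniform weights.* Suppose first that the $A_{ij}$ are uniform in $\mathbb Z/m\mathbb Z$. The primes are then independent, and $\mathbf L$ and $\mathbf L^v$ are uniform self-adjoint operators. For such an operator $M$ in dimension $N$ and an injective $\Phi$, the map $M\Phi$ is uniform among the $p^{kN-\binom k2}$ maps $\Psi$ with $\Phi^*\Psi$ symmetric.

Let $\Phi$ range over maps into a nondegenerate subspace of dimension $N'\ge n-3$. A nonzero linear form in the Gram matrix $\Phi^*\Phi$ is a quadratic form in $\Phi$ of rank at least $N'$, so its normalized Gauss sum is at most $p^{-N'/2}$. Each Gram matrix therefore arises from $(1+o(1))p^{kN'-\binom{k+1}2}$ injective maps. The expectation is $(1+o(1))p^{\sigma(X)-k-k(N-N')}$, as claimed.

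To compare the two models, lift each $\Phi_p$ to an $n\times k_p$ matrix with rows $\phi_i=\phi_i^{(p)}$. The required equation restricts the matrix $\mathbf L\Phi_p$ to a set of at most $p^{2k_p}$ values. Put $k=n^{0.01}$ and $d=n^{0.9}$. Call a tuple *spread* if, for each $p$, every affine hyperplane misses $\phi_i$ for at least $d$ indices $i$.

*Step 2: spread tuples.* We show that each value of $(\mathbf L\Phi_p)_p$ has the same probability in both models, up to a factor $1+o(1)$. The linear forms in $\mathbf L\Phi_p$ are the sums $\sum A_{ij}c_{ij}$, with $c$ in the space
$$\mathcal C_p=\{(\langle\phi_i-\phi_j,b_i-b_j\rangle)_{i<j}:\ b_1,\dots,b_n\in\mathbb F_p^{k_p}\}.$$
By Fourier inversion and (1), it suffices to show for each $p$ that
$$\sum_{0\ne c\in\mathcal C_p}\exp\big(-\alpha\|c\|_0/(rm^2)\big)=o(1).\tag{4}$$
As $|\mathcal C_p|\le p^{kn}$, the terms with $\|c\|_0>n^{1.1}$ contribute $o(1)$.

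For any other $c$, regard its support as a graph. At most $2n^{0.6}$ vertices have degree above $\sqrt n$. By spreadness we can greedily choose a set $T$ of pairwise nonadjacent vertices of degree at most $\sqrt n$ such that $(\phi_i)_{i\in T}$ is an affine basis. Consider the affine map with $\phi_i\mapsto b_i$ on $T$. Its linear part $B$ satisfies $\langle z,Bz\rangle=0$ for all differences $z$ of basis points, and hence for all $z$. Subtracting this map from $b$ leaves $c$ unchanged, so we may assume $b=0$ on $T$.

A vertex $j$ with $b_j\ne0$ is then adjacent to $T$. So the number $t$ of such vertices is at most $(k+1)\sqrt n\le d/2$. By spreadness, each of them has at least $d/2$ neighbours $i$ with $b_i=0$. Thus $\|c\|_0\ge td/2$, and these terms of (4) total at most
$$\sum_{t\ge1}(np^k)^te^{-\alpha td/(2rm^2)}=o(1).$$

*Step 3: the other tuples.* Start with $T=\emptyset$ and $\mathcal H_p=\mathbb F_p^{k_p}$. While some affine hyperplane of some $\mathcal H_p$ contains $\phi_i$ for all but fewer than $d$ indices $i\notin T$, replace $\mathcal H_p$ by it and add those indices to $T$. At the end $|T|\le rkd$, and some $\mathcal H_{p_0}$ is proper. By injectivity the rows of $\Phi_{p_0}$ span affinely, so some $j_0\in T$ has $\phi_{j_0}\notin\mathcal H_{p_0}$. Choose a set $T'$ of $O(k\sqrt n)$ indices outside $T$ that contains $\lceil\sqrt n\rceil$ disjoint affine bases of every $\mathcal H_p$. Put $h=\prod|\mathcal H_p|$.

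Condition on all edges except those from $\{j_0\}\cup T'$ to the vertices $i\notin T\cup T'$. For these $i$, the rows $\sum_jA_{ij}(\phi_i-\phi_j)$ of $(\mathbf L\Phi_p)_p$ are independent. Prescribing row $i$ determines $A_{ij_0}$ modulo $p_0$, as one sees modulo the direction space of $\mathcal H_{p_0}$. The sum over $j\in T'$ lies in the product of the direction spaces, a group of order $h$. By (1), its atoms are at most $1/h+e^{-\alpha\sqrt n/m^2}\le(1+1/n)/h$.

So any value of $(\mathbf L\Phi_p)_p$ has probability at most $e(\beta/h)^{n-|T|-|T'|}=(\beta/h)^ne^{o(n)}$. There are $e^{o(n)}$ choices of $T$ and $(\mathcal H_p)$, and at most $h^ne^{o(n)}$ tuples for each. The total contribution is at most $\beta^ne^{o(n)}$. The same bound holds for uniform weights, and it is negligible against the main term. ∎

*Proof of Lemma 6.* Fix $r$. Choose $r$ primes in $[\log n,\log^2n]$ that do not divide $n$, which is possible because $n$ has at most $\log_2n$ prime factors. For $P$ of degree at most $K$, let $Z_P$ and $Z'_P$ count the submodules of $V_p$ isomorphic to $\mathbb F_p[x]/(P)$ and to $(\mathbb F_p[x]/(P))^2$. These are the numbers of lines and planes in $\ker P(\mathbf L)$ over the field with $|P|$ elements. Therefore
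$$0\le Z_P-1_{P\mid\chi_p}\le|P|Z'_P .$$
For a bounded number of distinct pairs $(p,P)$, Lemma 7 gives $\mathbb E\prod Z_P=(1+o(1))\prod|P|^{-1}$, after division by the number of automorphisms. If one $Z_P$ is replaced by $|P|Z'_P$, its factor becomes $|P|^2/|\mathrm{GL}_2(\mathbb F_{|P|})|=O(|P|^{-2})$. Since $p\to\infty$, the probability that every $P$ divides its $\chi_p$ is $(1+o(1))\prod|P|^{-1}$.

There are $(1+o(1))p^j/j$ irreducibles of degree $j$. By the method of factorial moments, the numbers of distinct irreducible factors of degree $j\le K$ of the $\chi_p$ converge jointly to independent Poisson variables of mean $1/j$. A rational factor of degree at most $K$ forces such a factor for every $p$. The limiting probability of that event is $(1-e^{-\sum_{j\le K}1/j})^r$, and $r$ is arbitrary. ∎

Put $k_0=n^{0.01}/2$. Above this degree we use the reshuffling of two neighbourhoods from [5, 17]. A related argument for Seidel matrices appears in [24].

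**Lemma 8.** *Fix an odd prime $p$, and let $a\ne b$. With probability at least $1-C/p-o(1)$, where $C$ is absolute, the following all hold.*

1. *$\gcd(\chi_p,Q_p)=1$.*
2. *$|R_p|\le2|R_p^\times|$.*
3. *$\chi_p(0)\neq0$, and $\chi_p$ has no repeated irreducible factor of degree at most $k_0$.*

*Proof.* Let $\deg P\le k_0$. Apply Lemma 7 to the companion matrices of $P$ and $P^2$, and divide by the number of automorphisms. The events $P\mid\chi_p$ and $P\mid Q_p$ each have probability $O(1/|P|)$. By (2), their intersection has probability $O(|P|^{-2})$. The same bound holds for the event that $\mathbf L$ is cyclic and $P^2\mid\chi_p$.

Now $\sum_P|P|^{-2}=O(1/p)$ and $|R_p^\times|/|R_p|\ge1-\sum_{P\mid Q_p}1/|P|$. Degrees above $k_0$ contribute $o(1)$ to the last sum, so Markov's inequality gives the second assertion. For the other two, it remains to exclude common roots of $\chi_p$ and $Q_p$ of degree above $k_0$. We use two claims, each valid with high probability.

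*Claim A. Let $W$ be any simple $\mathbf L^v$-submodule of $v^\perp$ of dimension above $k_0$, and let $S\subseteq[n]\setminus\{a,b\}$ be any set with $|S|\ge\alpha n/2$. The vectors that are constant on $S$ have codimension at least $\log^2n$ in $W$.*

Suppose not, and put $K=\lceil\log n\rceil$. Then there is $0\ne w_0\in W$ such that all $w_i=(\mathbf L^v)^iw_0$ with $i\le K$ are constant on $S$. They are linearly independent because $W$ is simple. Represent them by vectors vanishing on $S$, so that
$$\mathbf Lw_i=w_{i+1}+c_i\mathbf 1+c_i'v\qquad(i<K).$$
There are $e^{O(n)}$ choices for $S$, $w_0$, the $c_i,c'_i$, and the degrees modulo $p$. Together with the edges inside $[n]\setminus S$, such a choice determines all $w_i$. The rows indexed by $S$ then impose $K$ independent linear conditions on the edges from each vertex of $S$ to $[n]\setminus S$. By Odlyzko's bound, the total probability is at most $e^{O(n)}\beta^{K\alpha n/2}=o(1)$.

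*Claim B. Let $v'=e_{a'}-e_{b'}$ be either $v$ or any nonzero such vector with support disjoint from $\{a,b\}$. Let $M'$ be the compression of $\mathbf L$ to $\{v,v'\}^\perp$. No eigenspace of $M'$ with eigenvalue of degree above $k_0$ is orthogonal to $\mathbf Lv'$.*

Let $S$ be the set of vertices outside $\{a,b,a',b'\}$ adjacent to exactly one of $a',b'$. By Chernoff's bound we may assume $|S|\ge\alpha n/2$. Condition on everything except which of $a',b'$ each $j\in S$ is joined to. These choices are independent signs $\epsilon_j$ with atoms at most $1-\alpha^2$. They do not affect $M'$, because $w(a')=w(b')$ on its domain. For such $w$,
$$\langle\mathbf Lv',w\rangle=\sum_{j\in S}\epsilon_j\,(w(a')-w(j))+\text{a fixed linear form in }w .$$
For each $P$ of degree above $k_0$ with $\ker P(M')\ne0$, fix a simple submodule $W$ of this kernel. If $\mathbf Lv'$ is orthogonal to the eigenspace of a root of $P$, then by conjugation it is orthogonal to $W$. In that case $W$ is a simple $\mathbf L^v$-submodule. By Claim A, we need only consider those $W$ on which the forms $w(a')-w(j)$ have rank at least $\log^2n$. For them the probability is at most $(1-\alpha^2)^{\log^2n}$. Summing over the at most $n^3$ pairs $(v',P)$ proves the claim.

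Now let $\lambda$ be a root of $Q_p$ of degree above $k_0$, and let $E$ be its eigenspace for $\mathbf L^v$. By Claim A, some $\phi\in E$ is not constant outside $\{a,b\}$. Choose $v'$ with support disjoint from $\{a,b\}$ and $\langle\phi,v'\rangle\ne0$. If $M'w=\lambda w$, then $(\mathbf L^v-\lambda)w=\frac12\langle\mathbf Lv',w\rangle v'$, and pairing with $\phi$ gives $\langle\mathbf Lv',w\rangle=0$. By Claim B, $\lambda$ is therefore not an eigenvalue of $M'$. Hence $E\cap v'^\perp=0$, and $\phi$ spans $E$. Claim B for $v'=v$ now gives $\langle\mathbf L\phi,v\rangle\ne0$, so $\chi_p(\lambda)\ne0$ by (2). ∎

## 5 Entropy and edge switchings

Fix a set $\mathcal P$ of $r$ odd primes with product $m$, and put $V=\prod V_p$ and $\Gamma=\prod\mathbb F_p^{N_p}$. Let $Y_0$ be the isomorphism class of $V$ together with its forms and the operator $\mathbf L$.

There are only $e^{O(n)}$ such classes. To see this, note that the primary components of $V_p$ are orthogonal. In a component with minimal polynomial $P^e$, polarization gives a vector $w$ with $\langle w,P(\mathbf L)^{e-1}w\rangle\ne0$. The cyclic module generated by $w$ is nondegenerate, since each of its nonzero submodules contains $P(\mathbf L)^{e-1}w$. By induction, $V_p$ is an orthogonal sum of cyclic modules. A summand of dimension $k$ is described by its characteristic polynomial and the values $\langle w,\mathbf L^iw\rangle$ for $i<k$.

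Represent each class by forms and an operator $M_0$ on $\Gamma$. For each graph, fix an isomorphism $g:V\to\Gamma$ onto its representative. We will show that $g$ maps a short random vector to an element of nearly full entropy, even when a lot is known about the graph. The first ingredient uses decoupling as in Costello, Tao and Vu [6].

**Lemma 9.** *For fixed $K\ge1$ and $\kappa>0$ there is $c>0$ with the following property. If $W_0,\dots,W_K$ are fixed matrices over $\mathbb F_p$ of equal size with $n$ rows, and $\operatorname{rank}W_K\ge\kappa n$, then $\mathbb P(\sum_i\mathbf L^iW_i=0)\le e^{-cn^2}$.*

*Proof.* Choose disjoint vertex sets $T_0,\dots,T_K$ of size $t=\lfloor n\min(\kappa,1/(K+1))\rfloor$ such that the rows $w_l$, $l\in T_0$, of $W_K$ are independent. Condition on all edges except those between consecutive sets. Take an independent second copy of the edges between $T_{i-1}$ and $T_i$, and let $\Delta_i$ be the difference of the two Laplacians of this bipartite graph.

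Apply Cauchy–Schwarz $K$ times. The $2^K$-th power of our probability is at most the probability that the equation holds for all $2^K$ combinations of copies. In that event, the alternating sum of the equations gives
$$\sum_{\pi\in S_K}\Delta_{\pi(K)}\cdots\Delta_{\pi(1)}W_K=0 .$$
Since $\Delta_i$ is supported on $(T_{i-1}\cup T_i)^2$, only $\pi=\mathrm{id}$ contributes to the rows in $T_K$. So $X_K\cdots X_1=0$, where $X_i$ is the $T_i\times T_{i-1}$ block of $\Delta_i$ for $i\ge2$, and $X_1$ consists of the rows of $\Delta_1W_K$ in $T_1$. By Sylvester's inequality, some $X_i$ has rank at most $t-t/K$.

The rows of each $X_i$ are independent. Each row is a combination of vectors of rank at least $t-1$, with independent coefficients whose atoms are at most $\beta$. For row $j$ of $X_1$ these vectors are $w_j-w_l$, $l\in T_0$. Choose a spanning set of rows and apply Odlyzko's bound to the others, modulo their span. The probability is at most $K2^t\beta^{(t/K)(t/K-1)}$. ∎

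A *random difference* is a vector $e_i-e_j$ with $i,j$ independent and uniform in $[n]$. In the next two proofs we condition on extra samples to make later samples nearly independent. This device is due to Montanari [16] and to Raghavendra and Tan [19].

**Lemma 10.** *For every $\varepsilon>0$ there are $s\in\mathbb N$ and $\eta>0$ such that the following holds for large $n$. Let $Y$ be a random variable that determines $Y_0$ and has $\mathbb H(Y)\le\eta n^2$. Let $y$ be a sum of $s$ independent random differences, independent of $(G,Y)$. Then*
$$\mathbb H(gy\mid Y)\ge\log|\Gamma|-\varepsilon n .$$

*Proof.* Let $s=2^J$, with $J$ chosen at the end. Constants in $O(\cdot)$ depend only on $m$.

*Step 1: near independence.* Let $a_1,a_2,\dots$ be the images under $g$ of fresh independent random differences. Given $Y$ they are exchangeable, so $f(t)=\mathbb H(a_{t+1}\mid Y,a_1,\dots,a_t)$ is nonincreasing. As $f(0)=O(n)$, some $t\le s\sqrt n$ has $f(t)-f(t+s)=O(\sqrt n)$. Put $Y'=(Y,a_1,\dots,a_t)$ and $b_i=a_{t+i}$. Then
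$$\sum_{i\le s+1}\mathbb H(b_i\mid Y')-\mathbb H(b_1,\dots,b_{s+1}\mid Y')=o(n).$$
So disjoint subfamilies of $b_1,\dots,b_{s+1}$ have mutual information $o(n)$ given $Y'$. In particular, $h(j)=\mathbb H(b_1+\dots+b_j\mid Y')$ satisfies $h(j')\ge h(j)-o(n)$ for $j\le j'\le s$.

*Step 2: a subgroup.* Some power of two $j\le s/2$ has $h(2j)\le h(j)+O(n/J)$. Put
$$X=b_1+\dots+b_j,\quad X'=b_{j+1}+\dots+b_{2j},\quad b=b_{s+1},\quad Y''=(Y',X+X').$$
Lemma 4, applied conditionally on $Y'$, gives a subgroup $H=\prod H_p$ determined by $Y''$ with
$$\mathbb H(X\bmod H\mid Y'')=O(n/J),\qquad\mathbb E\log|H|\le h(j)+O(n/J).\tag{5}$$
Step 1 gives $\mathbb H(X\mid Y'',b)\ge2h(j)-h(2j)-o(n)\ge h(j)-O(n/J)$. Splitting the entropy of $X+b$ along $H$, we obtain
$$\begin{aligned}h(j+1)&\ge\mathbb H(X+b\bmod H\mid Y'')+\mathbb H(X\mid Y'',b,X\bmod H)\\&\ge\mathbb H(b\bmod H\mid Y'')+\mathbb H(X\mid Y'',b)-2\,\mathbb H(X\bmod H\mid Y'').\end{aligned}$$
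Since $h(j+1)\le h(2j)+o(n)$, it follows that $\mathbb H(b\bmod H\mid Y'')=O(n/J)$.

The indices defining $b$ are independent of $(G,Y'')$. Conditioning on them, we find $i_0$ with
$$\sum_i\mathbb H\big(g(e_i-e_{i_0})\bmod H\mid Y''\big)=O(n^2/J).$$
The vectors $e_i-e_{i_0}$ generate $V$. So the pair $\Xi=(Y'',\,g\bmod H)$ has entropy at most $(\eta+O(1/J))n^2$.

*Step 3: the subgroup is large.* Put $\kappa=\varepsilon/(3\log m)$. Consider a value of $\Xi$ for which, for some $p$, the space $\Lambda$ of linear forms vanishing on $H_p$ has dimension at least $\kappa n$. For each $\ell\in\Lambda$ this value determines $\ell\circ g$, and hence a vector $w_\ell\in\mathbf 1^\perp$ with $\ell\circ g=\langle w_\ell,\cdot\rangle$.

The spaces $\Lambda_K=\Lambda+\Lambda M_0+\dots+\Lambda M_0^K$ have dimension at most $n$. So $\dim\Lambda_K/\Lambda_{K-1}\le\kappa n/2$ for some $1\le K\le\lceil2/\kappa\rceil$. This yields at least $\kappa n/2$ relations $\sum_{i\le K}\ell_iM_0^i=0$ with $\ell_i\in\Lambda$ and with linearly independent leading terms $\ell_K$. As $g\mathbf L=M_0g$, each relation gives $\sum\mathbf L^iw_{\ell_i}\in\langle\mathbf 1\rangle$, and so
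$$\sum_{i\le K}\mathbf L^{i+1}w_{\ell_i}=0 .$$
By Lemma 9, this value of $\Xi$ confines $G$ to a set of probability at most $e^{-cn^2}$, where $c>0$ does not depend on $J$ or $\eta$.

Apply (3) to the law of $(G,\Xi)$ and the product of its marginals. It shows that such values of $\Xi$ have total probability at most $(\mathbb H(\Xi)+1)/(cn^2)$. Consequently
$$\mathbb E\log|\Gamma/H|\le\varepsilon n/3+O\big((\eta+1/J)\,n/c\big).$$
Finally $\mathbb H(gy\mid Y)\ge h(s)\ge h(j)-o(n)$. The lemma follows from (5) on taking $J$ large and $\eta$ small. ∎

We now turn this into a statement about polynomials. Let $Q=(Q_p)$ be any tuple of monic polynomials of degrees $N_p-1$, and let $R=\prod\mathbb F_p[x]/(Q_p)$. An *$\varepsilon$-weight for $Q$* is a function on tuples $F=(F_p)$ of monic polynomials of degrees $N_p$ that has the form
$$\mu(F)=\nu\{z\in R:\ cz^2=F\text{ in }R\}.$$
Here $c\in R^\times$, and $\nu$ is a nonnegative measure on $R$ of mass at most $1$. We require that its additive Fourier coefficients $\hat\nu(\psi)=\sum_z\nu(z)\overline{\psi(z)}$ satisfy $\sum_\psi|\hat\nu(\psi)|\le e^{\varepsilon n}$.

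From now on $(a,b)$ is a uniform pair of distinct vertices, independent of $G$.

**Theorem 11.** *For all $\varepsilon,\gamma>0$ there is $\theta>0$ such that the following holds for large $n$. Let $\mathcal B$ be a set of pairs $(F,Q)$ with $\gcd(F_p,Q_p)=1$ for all $p$. Suppose that*
$$\sum_{F:\,(F,Q)\in\mathcal B}\mu(F)\le\theta$$
*for every $Q$ and every $\varepsilon$-weight $\mu$ for $Q$. Then the pair $((\chi_p),(Q_p))$ attached to $(G,a,b)$ lies in $\mathcal B$ with probability at most $\gamma$.*

*Proof. Step 1: a product law.* Take $s,\eta$ from Lemma 10 for $\varepsilon\gamma/8$. Let $y_1,y_2$ be independent sums of $s$ random differences, and put $T=(gv,gy_1,gy_2)$. Let $T',T_1,T_2,\dots$ be copies of $T$ formed from the same graph with fresh indices. For $Y=(Y_0,T_1,\dots,T_t)$, the numbers $\mathbb I(T;T'\mid Y)$ telescope over $t$, with sum at most $3\log|\Gamma|$. So for some $t\le\eta n/(4\log m)$ we have both $\mathbb I(T;T'\mid Y)=O(1/\eta)$ and $\mathbb H(Y)\le\eta n^2$.

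Let $\mathbb P'$ be the law under which $Y$ keeps its distribution and, given $Y$, the three components of $T$ are independent with their true conditional laws. The true components are independent given $(G,Y)$, so any one of them can be replaced by the corresponding component of $T'$. Hence the true law $\mathbb P$ of $(Y,T)$ satisfies
$$D_{\rm KL}(\mathbb P\|\mathbb P')=\mathbb I(gv;gy_1,gy_2\mid Y)+\mathbb I(gy_1;gy_2\mid Y)\le2\,\mathbb I(T;T'\mid Y)=O(1/\eta).\tag{6}$$

Let $\pi$ be the law of $gy_1$ given $Y$. Call $z\in\Gamma$ *flat* if $\pi(z)\le e^{\varepsilon n}/|\Gamma|$. By Lemma 10, the variable $\log(|\Gamma|\pi(gy_1))$ has mean at most $\varepsilon\gamma n/8$. Its negative part has mean at most $1$. So each $gy_i$ is flat with probability at least $1-\gamma/8-o(1)$.

*Step 2: the bound under $\mathbb P'$.* Write $T=(z_0,z_1,z_2)$ and $z=z_1+z_2$, and put
$$M=M_0+z_0\langle z,\cdot\rangle+z\langle z_0,\cdot\rangle.$$
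Let $\mathcal A$ be the event that

- $\langle z_0,z_0\rangle=2$,
- $z_1$ and $z_2$ are flat and orthogonal to $z_0$, and
- the characteristic polynomials $F$ of $M$ and $Q$ of its compression $M'$ to $z_0^\perp$ satisfy $(F,Q)\in\mathcal B$.

Fix $Y$ and $z_0$ for which $\mathcal A$ is possible. For $z\perp z_0$ the operator $M'$ does not depend on $z$, and it is cyclic by the argument after (2). Moreover $Mz_0=\lambda z_0+w$, where $w=w_0+2z\in z_0^\perp$ and $\lambda,w_0$ are fixed. The Schur complement formula gives
$$F=(x-\lambda)Q-\tfrac12\langle w,\operatorname{adj}(x-M')w\rangle .$$
Identify the module $z_0^\perp$ with $R$. Since $\operatorname{adj}(x-M')M'\equiv x\operatorname{adj}(x-M')$ modulo $Q$, the formula reads $F=cw^2$ in $R$ for a fixed $c$. This $c$ is a unit by coprimality.

Let $\pi'$ be the restriction of $\pi$ to the flat elements of $z_0^\perp$, and let $\nu$ be the image of $\pi'\otimes\pi'$ under $(z_1,z_2)\mapsto w$. Parseval's identity gives $\sum|\hat\nu|=|R|\sum\pi'(z)^2\le e^{\varepsilon n}$. So $\nu$ and $c$ define an $\varepsilon$-weight, and $\mathbb P'(\mathcal A)\le\theta$. By (3) and (6),
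$$\mathbb P(\mathcal A)=O(1/\eta)/\log(1/\theta).$$

*Step 3: switching.* Write $y=y_1+y_2=\sum_{l\le2s}(e_{i_l}-e_{j_l})$. Up to probability $o(1)$ the indices $a,b,i_l,j_l$ are distinct, and we work on this event. Let $G^-$ be obtained from $G$ by making all $ai_l,bj_l$ edges and all $aj_l,bi_l$ non-edges. Let $G^+$ be obtained by imposing the opposite pattern. The two graphs have the same degrees, and
$$\mathbf L(G^+)=\mathbf L(G^-)+vy^T+yv^T.\tag{7}$$

Given all indices, the density of $G^-$ with respect to $G$ is the indicator of its pattern divided by the probability of the pattern. It is at most $\alpha^{-8s}$. Given only the $i_l,j_l$, the density is the average of these functions over $(a,b)$. Disjoint pairs give independent terms of mean $1$, so the average has variance $O(1/n)$. Thus $(G^-,y_1,y_2)$ and $(G,y_1,y_2)$ are at total variation distance $o(1)$. Averaging over the $i_l,j_l$ instead gives the same for $(G^+,a,b)$ and $(G,a,b)$.

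Now form $g$, $Y$ and $T$ from $G^-$. Suppose the pair attached to $(G^+,a,b)$ lies in $\mathcal B$. By (7), either $\mathcal A$ holds or some $gy_i$ is not flat. The probability in the theorem is therefore at most
$$\alpha^{-8s}\,\frac{O(1/\eta)}{\log(1/\theta)}+\frac\gamma4+o(1),$$
which is below $\gamma$ for small $\theta$. ∎

## 6 Factorization types

It remains to see how polynomials factor under an $\varepsilon$-weight. This leads to bilinear sums over modular square roots, of the kind studied over the integers in [7].

Consider first a single prime $p$. Let $Q$ have degree $N-1$, where $N=N_p$, and let $c\in R^\times$. The additive characters of $R$ are $\psi_\ell(z)=e^{2\pi it/p}$ for $\ell\in R$, where $t$ is the coefficient of $x^{-1}$ in the expansion of $\ell z/Q$ at infinity. Put
$$S_\ell(F)=\sum_{z\in R:\ cz^2=F}\psi_\ell(z),$$
and let $a_\ell$ be the average of $\psi_\ell$ over $R^\times$. Let $\mathcal M_j$ be the set of monic polynomials of degree $j$, and $\mathcal I_j$ the set of irreducible ones not dividing $Q$. Since $Q$ has $O(n/\log n)$ distinct irreducible factors, the group $R^\times$ has $e^{o(n)}$ square classes.

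**Lemma 12.** *The following estimates are uniform in $Q$, $c$ and $\ell$.*

1. *For $D\in R^\times$ and $0\le k\le N$,*
$$\sum_{E\in\mathcal M_{N-k}}S_\ell(DE)=p^{N-k}1_{\ell=0}+O(p^{(N+k)/2}).$$
2. *Fix $\delta>0$. If $\delta n\le k\le n/10$, and $\mathcal E\subseteq\mathcal M_{N-k}$ consists of polynomials coprime to $Q$, then*
$$\sum_{P\in\mathcal I_k}\sum_{E\in\mathcal E}S_\ell(PE)=a_\ell|\mathcal I_k||\mathcal E|+O(p^Ne^{-\delta n/4}).$$

*Proof.* For $k=0$ the first part holds because $\mathcal M_N$ covers $R$ uniformly. For $k\ge1$, orthogonality shows that the number of $E\in\mathcal M_{N-k}$ in a class $f\in R$ is
$$p^{1-k}\sum_{\deg h<k-1}\psi_h(f-x^{N-k}).$$
Take $f=cD^{-1}z^2$, multiply by $\psi_\ell(z)$ and sum over $z$. The term $h=0$ is the main term. Every other $h$ gives a Gauss sum for a quadratic form whose radical, the annihilator of $h$, has at most $p^k$ elements. Such a sum has modulus at most $p^{(N+k)/2}$.

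For the second part, let $Q_\ell=Q/\gcd(Q,\ell)$. Since $\log p>1$, an error of $e^{o(n)}p^{N-k/4}$ suffices.

Suppose $\deg Q_\ell\le k/2$. On $R^\times$, expand $\psi_\ell=\sum_\zeta b_\zeta\zeta$ in Dirichlet characters modulo $Q_\ell$. Then $\sum|b_\zeta|\le p^{k/4}$, and the principal coefficient is $a_\ell$. For a unit $F$,
$$S_\ell(F)=\sum_\zeta b_\zeta\sum_{\vartheta^2=\zeta}\vartheta(F/c),$$
where the inner sum runs over at most $e^{o(n)}$ characters of $R^\times$. The principal $\vartheta$ gives the main term. By Weil's theorem, the others contribute at most $e^{o(n)}p^{k/4}p^{k/2}p^{N-k}$.

Suppose $\deg Q_\ell>k/2$. Then $a_\ell$ is a normalized primitive Ramanujan sum modulo $Q_\ell$, so $|a_\ell|\le1/|(\mathbb F_p[x]/(Q_\ell))^\times|\le e^{o(n)}p^{-k/2}$. The main term is thus absorbed by the error. Split the $P$ into square classes, and write $P=Dr_P^2$ in $R$ within one class. This class contributes
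$$\Sigma=\sum_{E\in\mathcal E}\ \sum_{cz^2=DE}\ \sum_P\psi_\ell(r_Pz).$$
Apply Cauchy–Schwarz in $(E,z)$, and extend the range of $E$ to $\mathcal M_{N-k}$. This gives
$$|\Sigma|^2\le\sum_ES_0(DE)\cdot\sum_{P,P'}\sum_ES_{\ell(r_P-r_{P'})}(DE).$$
If $\ell(r_P-r_{P'})=0$, then $P\equiv P'$ modulo $Q_\ell$, which holds for at most $p^{3k/2}$ pairs. By the first part and $k\le N/4$,
$$|\Sigma|^2=O\big(p^{N-k}(p^{3k/2}p^{N-k}+p^{2k}p^{(N+k)/2})\big)=O(p^{2N-k/2}).$$
Summing over the square classes finishes the proof. ∎

*Proof of Theorem 5.* By Fourier inversion, every weight satisfies
$$\mu(F)=\frac1{|R|}\sum_{\ell\in R}\hat\nu(\psi_\ell)\prod_pS_{\ell_p}(F_p).\tag{8}$$
Call an irreducible factor *medium* if it has multiplicity one and degree in $[\delta n,n/10]$. We apply Theorem 11 twice, first to choose $\delta$.

*Step 1: medium factors exist.* Work with a single prime $p$ and $\varepsilon=1/10$. For monic $D$ coprime to $Q$ of degree at most $n/5$, equation (8) and Lemma 12 give
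$$\sum_{F:\,D\mid F}\mu(F)=\frac{p\,\nu(R)}{|D|}+O(e^{n/10}p^{-2n/5}).$$
Let $P$ range over the irreducibles not dividing $Q$ with degree in $[\delta n,n/10]$. Let $\omega(F)$ count those dividing $F$, and put $\Lambda=\sum1/|P|=\log(1/(10\delta))+o(1)$. Expanding the square gives
$$\sum_F\mu(F)(\omega(F)-\Lambda)^2\le p\Lambda+O(e^{n/10}p^{-n/5})=p\Lambda+o(1).$$
Taking $D=P^2$ shows that the $F$ divisible by some $P^2$ have total weight $o(1)$. So the $F$ without a medium factor have weight at most $p/\Lambda+o(1)$, which is arbitrarily small for small $\delta$. By Theorem 11 we can fix $\delta$ so that, outside probability $\gamma/3$, each $\chi_p$ with $p\in\mathcal P$ that is coprime to $Q_p$ has a medium factor.

*Step 2: counting.* Now use all of $\mathcal P$ and $\varepsilon=\delta/8$. Assume $|R_p|\le2|R_p^\times|$ for all $p$, and take $k_p$ and $\mathcal E_p$ as in Lemma 12. We have
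$$\frac1{|R|}\sum_\ell\hat\nu(\psi_\ell)\prod_pa_{\ell_p}=\frac{\nu(R^\times)}{|R^\times|}\le 2^rm\prod_pp^{-N_p}.$$
Hence (8) and Lemma 12 yield
$$\sum_{P_p\in\mathcal I_{k_p},\,E_p\in\mathcal E_p}\mu\big((P_pE_p)_p\big)\le2^rm\prod_p\frac{|\mathcal E_p|}{k_p\,p^{N_p-k_p}}+O(e^{-\delta n/8}).\tag{9}$$

Let $\mathcal T'$ be the set of tuples of partitions of the $N_p$ that lie in $\mathcal T$ after a part $1$ is added for each $p\mid n$. Deleting a part $1$ multiplies $\rho$ by the number of fixed points, whose second moment is $2$. By Cauchy–Schwarz, $\rho(\mathcal T')\le(2^r\theta)^{1/2}$.

Consider the pairs $(F,Q)$ for which, for every $p$, we have $\gcd(F_p,Q_p)=1$, $|R_p|\le2|R_p^\times|$, and $F_p$ has a medium factor. Let $\mathcal B$ consist of those of the following two kinds.

- *Some $F_p$ has a repeated irreducible factor of degree above $k_0$.* After a medium factor is removed, the cofactor lies in a set of density $O(p^{-k_0})$. Summing (9) over the at most $n^r$ choices of $(k_p)$ gives total weight $o(1)$.
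- *All $F_p$ are squarefree, with types $(\tau_p)\in\mathcal T'$.* For each such tuple of types, choose parts $k_p\in[\delta n,n/10]$ of $\tau_p$, of multiplicities $t_p$. Let $\mathcal E_p$ be the set of squarefree polynomials coprime to $Q_p$ whose type is $\tau_p$ with one part $k_p$ removed. Then $|\mathcal E_p|\le p^{N_p-k_p}k_pt_p\,\rho(\tau_p)$, and (9) counts each $F$ of these types $\prod t_p$ times. There are $e^{O(\sqrt n)}$ tuples of types, so the total weight is at most $2^rm\,\rho(\mathcal T')+o(1)$.

For small $\theta$, Theorem 11 shows that $((\chi_p),(Q_p))\in\mathcal B$ with probability at most $\gamma/3$. Combine this with Step 1 and Lemma 8. With probability at least $1-\gamma-C\sum1/p$, all $\chi_p$ are squarefree, none vanishes at $0$, and their types are not in $\mathcal T'$. This is the assertion for $\xi$. ∎

## 7 Applications to graph signals

**Corollary 13.** *For an $\alpha$-random graph, with high probability the following all hold.*

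1. *For every $s\le n/2$, the signals with $\|\hat f\|_0\le s$ are distinguished by their values on any $2s$ vertices.*
2. *The only rational linear relation among the entries of a nonconstant Laplacian eigenvector is that they sum to zero. In particular, the entries are nonzero and distinct.*
3. *For every nonconstant $x\in\mathbb Q^n$, the walk matrix $(x,\mathbf Lx,\dots,\mathbf L^{n-1}x)$ has rank $n$ if $\sum x_i\ne0$, and rank $n-1$ otherwise.*
4. *If $k$ vectors of the form $\mathbf L^je_i$ are linearly independent together with $\mathbf 1$, then the corresponding samples $(\mathbf L^jf)(i)$ determine every signal $f$ whose frequencies lie in a prescribed set of size $k$.*

*Proof.* For the first part, apply Theorem 2 to the difference of two such signals. The second part is Theorem 3 with $k=1$. The spectrum is simple, so a Vandermonde factorization shows that the walk matrix has rank $\|\hat x\|_0$. By the second part, only the first entry of $\hat x$ can vanish, which gives the third part. The fourth part is Theorem 3 for the matrix $\mathbf B$ with rows $e_i^T\mathbf L^j$. ∎

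By the third part, almost every graph is Laplacian controllable from every nonconstant vector in $\{0,1\}^n$, that is, *essentially controllable* in the sense of Aguilar and Gharesifard [1]. The samples in the fourth part are those used in the recovery method of [11]. The corresponding result in [10] requires distinct sampled vertices to be at distance greater than two, whereas an $\alpha$-random graph has diameter two with high probability.

**Example 14.** Start from any graph on $n$ vertices, such as the complete graph. There $f=e_1-e_2$ is an eigenvector, so a suitable eigenbasis has $\|f\|_0+\|\hat f\|_0=3$. Change the status of each pair of vertices independently with probability $\alpha$. The resulting graph is $\alpha$-random. So however small the fixed $\alpha$ is, with high probability every nonzero signal on it satisfies $\|f\|_0+\|\hat f\|_0\ge n+1$.

Our proof gives no explicit rate for the failure probability and does not treat edge probabilities tending to zero. It also does not decide between $A_{n-1}$ and $S_{n-1}$, which makes no difference for the minors.

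## References

1. C. O. Aguilar and B. Gharesifard. Graph controllability classes for the Laplacian leader-follower dynamics. *IEEE Trans. Automat. Control* 60, 2015.
2. L. Bary-Soroker, D. Garzoni and S. Sodin. Irreducibility of the characteristic polynomials of random tridiagonal matrices. arXiv:2502.17218.
3. L. Bary-Soroker and G. Kozma. Irreducible polynomials of bounded height. *Duke Math. J.* 169, 2020.
4. Z. Chowdhury and R. R. Thomas. Uniformly weighted graphical designs. arXiv:2608.27624.
5. N. J. Christoffersen, K. Luh, H. H. Nguyen and J. Wang. Eigenvalue gaps of the Laplacian of random graphs. arXiv:2501.00234.
6. K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135, 2006.
7. A. Dunn, B. Kerr, I. E. Shparlinski and A. Zaharescu. Bilinear forms in Weyl sums for modular square roots and applications. *Adv. Math.* 375, 2020.
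8. S. Eberhard. The characteristic polynomial of a random matrix. *Combinatorica* 42, 2022.
9. S. Eberhard, K. Ford and B. Green. Permutations fixing a $k$-set. *Int. Math. Res. Not.*, 2016.
10. T. Emmrich. Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs. arXiv:2304.12075. Published as: Nonvanishing minors of eigenvector matrices and consequences. *Spec. Matrices*, 2024.
11. T. Emmrich, M. Juhnke-Kubitzke and S. Kunis. Two subspace methods for frequency sparse graph signals. arXiv:2310.11292.
12. A. Ferber, V. Jain, A. Sah and M. Sawhney. Random symmetric matrices: rank distribution and irreducibility of the characteristic polynomial. *Math. Proc. Cambridge Philos. Soc.* 174, 2023.
13. W. T. Gowers, B. Green, F. Manners and T. Tao. On a conjecture of Marton. *Ann. of Math.* 201, 2025.
14. W. T. Gowers, B. Green, F. Manners and T. Tao. Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244.
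15. T. Łuczak and L. Pyber. On random generation of the symmetric group. *Combin. Probab. Comput.* 2, 1993.
16. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.
17. H. H. Nguyen and M. M. Wood. Local and global universality of random matrix cokernels. *Math. Ann.*, 2025.
18. A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A* 47, 1988.
19. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 2012.
20. M. Rosen. *Number Theory in Function Fields.* Springer, 2002.
21. P. Stevenhagen and H. W. Lenstra, Jr. Chebotarëv and his density theorem. *Math. Intelligencer* 18, 1996.
22. T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* 12, 2005.
23. M. M. Wood. The distribution of sandpile groups of random graphs. *J. Amer. Math. Soc.* 30, 2017.
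24. Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.
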